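# Removing the Probability Floor: Tight Mean-Square Speedups for Memoryless Reversible Pull Gossip over Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In NetMax, each worker pulls the model of a random peer and weights it inversely to the selection probability. A floor on the probabilities keeps every update convex. We determine how much can be gained by removing this floor and optimizing all probabilities and weights. We consider static link times and memoryless pulls whose expected update is symmetric, and we measure the mean-square consensus rate. Let $M$ be the number of workers and $\kappa$ the ratio of the longest to the shortest link time. A policy that at most doubles the variance of exact averaging is at most $O(\min\{M,\sqrt\kappa\})$ times faster than the best convex policy. The $\sqrt\kappa$ bound holds without the variance restriction. We construct matching examples for every even $M\ge4$ and every $\kappa\ge1$. On every network, one semidefinite program yields a policy within $O(\log^2M)$ of the fastest variance-restricted policy. For smooth convex losses with a common minimizer and a strongly convex average, a windowed SGD algorithm inherits these rates up to a factor $O(\log M)$ and keeps a $1/M$ noise term.

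## I. Introduction

Decentralized training often runs on networks in which some links are far slower than others. Zhou et al. [1] proposed NetMax for this setting. Worker $i$ selects neighbor $m$ with a tuned probability $p_{i,m}$ and moves toward its model with weight $\alpha\rho/p_{i,m}$, where $\alpha$ is the learning rate and $\rho$ is a penalty parameter. A slow link is used rarely, but each use counts for more.

NetMax limits this idea with the floor $p_{i,m}>2\alpha\rho$, which keeps all weights below $1/2$. It also judges a policy by the expected effect of one update, as other gossip designs do [2]–[5]. Its approximation guarantee covers only complete graphs and grows faster than exponentially in $M$.

Weights far above one are known to help across a sparse cut when a counter spaces out the large updates [6]. Random peer selection offers no such protection. A large update can be followed at once by another, and every one-way update perturbs the network average.

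This raises the question: *how much speed can random peer selection gain if the weights are unrestricted?* We answer it in a Poisson-clock version of the model analyzed in [1], with static link times and a symmetric expected update.

- **A tight bound.** If the variance of exact averaging may at most double, the largest mean-square speedup over the best convex policy is $\Theta(\min\{M,\sqrt\kappa\})$. The one-update criterion certifies at most a constant part of this gain.
- **A near-optimal policy for every network.** Under the same restriction, we compute a policy within $O(\log^2M)$ of the optimum over all selection rates and all real weights. The main step charges the noise created by the pulls to the entropy of a random walk.
- **A training guarantee.** For smooth convex losses with a common minimizer and a strongly convex average, the speedup carries over to worst-case SGD communication time at bounded condition number, up to a factor $O(\log M)$.

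Section II defines the model and Section III gives the algorithms. Section IV states the general bounds and Section V the matching examples. Sections VI and VII discuss earlier work and open points. All proofs are in the Appendix.

## II. Preliminaries

### A. Problem Formulation

The workers are the $M\ge2$ vertices of a connected undirected graph. A pull by $i$ from its neighbor $m$ costs time $t_{im}>0$. These times need not be symmetric. Let $\kappa=t_{\max}/t_{\min}$.

A **policy** assigns a rate $r_{im}\ge0$ and a weight $w_{im}\in\mathbb R$ to each ordered pair of neighbors, subject to

$$\sum_m r_{im}t_{im}\le1\quad\text{for all } i,\qquad r_{im}w_{im}=r_{mi}w_{mi}=:c_e\quad\text{for all } e=\{i,m\}.\tag{1}$$

At each ring of an independent Poisson clock of rate $r_{im}$, worker $i$ sets

$$x_i\leftarrow x_i+w_{im}(x_m-x_i).$$

The first condition in (1) is the worker's time budget. The second, *reversibility*, says that the expected motion descends a penalty $\frac12\sum_e c_e(x_i-x_m)^2$. A policy is **convex** if its weights lie in $[0,1]$. Pulls act coordinatewise, so we take scalar models except when discussing SGD.

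The analysis in [1] draws one pull per global step, reads the peer's current value, and charges time $\bar t$ per step. If these steps arrive at Poisson rate $1/\bar t$, NetMax is the convex policy $r_{im}=p_{i,m}/(M\bar t)$, $w_{im}=\alpha\rho/p_{i,m}$.

**Table I. Notation**

| Notation | Description |
|---|---|
| $\tau$ | running time |
| $\Pi$ | the projection $I-\mathbf 1\mathbf 1^T/M$ |
| $b_e$ | $\mathbf e_i-\mathbf e_m$ for the edge $e=\{i,m\}$ |
| $L_a$ | the Laplacian $\sum_e a_eb_eb_e^T$ |
| $\lambda(L_a)$ | its smallest eigenvalue on $\mathbf 1^\perp$ |
| $s_{im}$, $s_e$ | $r_{im}w_{im}^2$ and $s_{im}+s_{mi}$ |
| $L$, $S$, $H_\tau$ | $L_c$, $L_s$ and $e^{-\tau L}$ |

### B. Definitions

**Rate.** The rate $\gamma$ is the supremum of the numbers $\nu$ such that $\mathbb E\|\Pi x(\tau)\|^2=O(e^{-\nu\tau})$ for every $x(0)$. A policy is **stable** if $\gamma>0$. Since $\mathbb Ex(\tau)=H_\tau x(0)$, Jensen's inequality gives $\gamma\le2\lambda(L)$.

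**Amplification.** Under a stable policy, all workers converge in mean square to $\sum_j\pi_jx_j(0)$, where the $\pi_j$ are random with mean $1/M$ (Appendix A). Let

$$A=M^2\max_j\mathbb E\pi_j^2 .$$

For independent zero-mean inputs, $A$ is the worst-case ratio of the variance of this limit to that of the exact average. A stable policy is **admissible** if $A\le2$.

**Noise gain.** Let $K_y(\tau)=\|S^{1/2}H_\tau y\|^2$ and

$$N_\nu=\max_j\int_0^\infty e^{\nu\tau}K_{\mathbf e_j}(\tau)\,d\tau .$$

A policy is **certified at rate $\nu$** if $0<\nu\le2\lambda(L)$ and $N_\nu\le1/3$. Lemma 1 shows that it then has $\gamma\ge\nu$ and $A\le3/2$.

**Convex benchmark.** Following the fastest-mixing designs of [2], let

$$\Gamma_0=\max\Big\{\lambda(L_a):\ a\ge0,\ \ \sum_m a_{\{i,m\}}t_{im}\le1\text{ for all } i\Big\}.$$

## III. Approach

### A. Overview

A pull with a large weight $w$ throws a worker far from its neighbors. Fast links then spread this displacement over a group, so one slow transfer does the work of about $w$ convex ones.

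Two effects limit $w$. A slow pull multiplies the worker's squared deviation by about $w^2$ and is about $\kappa$ times rarer than a fast pull, which suggests $w\lesssim\sqrt\kappa$. The group must also be large enough to absorb the displacement, which suggests $w\lesssim M$. The theorems below make both limits rigorous.

### B. The Windowed SGD Algorithm

Fix a policy certified at rate $\nu$, and use a common clock to divide time into windows of length $\nu^{-1}\ln(8M^2)$. Each worker takes one stochastic gradient step at the start of each window and then follows the policy. If $\Phi_k$ is the product of the pull matrices in window $k$ and $g^k$ collects the gradients, then

$$x^{k+1}=\Phi_k(x^k-\alpha g^k).\tag{2}$$

We count communication time only.

### C. Communication Policy Generation

Let $\Gamma$ be the maximum of $\lambda(L_c)$ over variables $r_{im},s_{im},c_e\ge0$ satisfying

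$$\sum_m r_{im}t_{im}\le1,\qquad c_{\{i,m\}}^2\le r_{im}s_{im},\tag{3}$$

$$\sum_e s_e\,(b_e^TXb_e)^2\le\operatorname{tr}(XL_cX)\quad\text{for all symmetric } X,\tag{4}$$

where $s_e=s_{im}+s_{mi}$. Constraint (4) is one linear matrix inequality of order $M(M+1)/2$. This is therefore a semidefinite program of polynomial size.

Constraint (4) replaces the probability floor. For example, take $X=\mathbf 1_U\mathbf 1_U^T$ for a set $U$ of workers. This gives $\sum_{e\in\partial U}s_e\le|U|\sum_{e\in\partial U}c_e$, so the average weight on the boundary of a group is limited by the size of the group.

> **Algorithm 1.** Solve the program (3)–(4). Output its rates $r_{im}$ and the weights $w_{im}=c_{\{i,m\}}/(6\ell\, r_{im})$, where $\ell=1+\ln M$ and $0/0=0$.

## IV. Convergence Analysis

We first record that $\Gamma_0$ describes both convex policies and one-update analyses.

**Proposition 1.**

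1. Every convex policy has $\gamma\le2\lambda(L)\le2\Gamma_0$.
2. Some admissible convex policy has $\gamma\ge\Gamma_0/2$.
3. If a policy with any weights satisfies $\frac{d}{d\tau}\mathbb E\|\Pi x(\tau)\|^2\big|_{\tau=0}\le-\nu\|\Pi x(0)\|^2$ for all $x(0)$, then $\nu\le2\Gamma_0$.

The next theorem limits the gain from unrestricted weights.

**Theorem 1 (limit on the speedup).** *On every network, every stable policy satisfies*

$$\gamma\le2\lambda(L)\le\min\{56\sqrt\kappa,\ 4(A-1)M\}\cdot\Gamma_0 .$$

In particular, when all link times are equal, unrestricted weights gain at most a constant factor, whatever the topology.

**Theorem 2 (near-optimal policy).** *On every network, every stable policy satisfies $\gamma\le2\lambda(L)\le16(A-1)\Gamma$. The output of Algorithm 1 is certified at rate $\Gamma/(6\ell^2)$. It is therefore admissible, and its rate is within a factor $96(1+\ln M)^2$ of the best admissible rate.*

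These rates concern disagreement. Pulls leave a common error unchanged, so the distance to the optimum needs a separate argument. We do not use the bound on that distance stated in [1, Theorem 1].

**Assumption 1.**

- **Losses.** The local losses $f_i$ are convex and $\beta$-smooth and share a minimizer $x^*$. Their average is $\mu$-strongly convex.
- **Noise.** Given the past, the gradient noises are independent of each other and of the future pulls. They have mean zero and second moment at most $\sigma^2$.

**Theorem 3 (training).**

*(a) Under Assumption 1, algorithm (2) with $0<\alpha\le1/\beta$ and common initial model $x_0$ satisfies*

$$\frac1M\,\mathbb E\|x^k-x^*\mathbf 1\|^2\le\Big(1-\frac{\alpha\mu}2\Big)^k\|x_0-x^*\|^2+\frac{4\alpha\sigma^2}{\mu M}.$$

*(b) For every policy with nonnegative weights, there is a noiseless instance of Assumption 1, with $\beta=1$, $\mu=1/2$ and $\|x_0-x^*\|=1$, on which*

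$$\mathbb E\|x(\tau)-x^*\mathbf 1\|^2\ge e^{-2\lambda(L)\tau}$$

*under every deterministic schedule of local gradient steps with step sizes in $[0,1]$.*

Consider noiseless problems with $\beta/\mu=2$ and a target relative error $\varepsilon\le M^{-2}$. By (a), time $O(\nu^{-1}\log M\log(1/\varepsilon))$ suffices. By (b), every convex policy needs time $\Omega(\Gamma_0^{-1}\log(1/\varepsilon))$ in the worst case.

## V. Performance on Two-Server Networks

Let $M\ge4$ be even, let $\kappa\ge1$, and put $F=\min\{M,\sqrt\kappa\}$. Split the workers into two cliques of size $M/2$ with internal link time $1$. In the **fully connected** network, every cross pair has a link of time $\kappa$. In the **bridge** network, only one cross pair has such a link.

**Theorem 4 (tightness).** *On both networks, some policy is certified at a rate $\nu=\Omega(F\,\Gamma_0)$. On the bridge network, this policy keeps $\gamma\ge\nu$ and $A\le3/2$ even if bridge pulls use the difference $x_m-x_i$ from time $\tau-\delta$, for any fixed $\delta\in[0,\kappa]$. Bridge pulls before time $\delta$ then have no effect.*

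Together with Theorem 1, the proof determines the optimal time constants $1/\gamma$.

**Table II. Optimal time constants without delay**

| Network | Convex policies | Admissible policies |
|---|---|---|
| Fully connected | $\Theta(\kappa)$ | $\Theta(\sqrt\kappa+\kappa/M)$ |
| Bridge | $\Theta(M\kappa)$ | $\Theta(M\sqrt\kappa+\kappa)$ |

In the first row, the time constant can be shorter than one slow transfer, which relies on reading current values. The gain in the second row survives when the slow link delivers values that are a full transfer time old.

## VI. Related Work

**Policy design.** Boyd et al. [2] optimize gossip probabilities by semidefinite programming. Later designs optimize weights, activation probabilities or communication cost through the second moment of a single update [1], [3]–[5]. In our model, Proposition 1 shows that such a criterion cannot certify a rate above $2\Gamma_0$.

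**Non-convex updates.** The closest work is Narayanan's [6], and the idea of placing a large weight on a cut edge comes from there. His algorithm treats graphs with one sparse cut and uses two-sided updates with a counter. It gains a factor $M/\log M$ on two bridged cliques with equal edge rates. Theorem 4 uses one-way updates without a counter. Theorem 1 shows that memoryless pulls gain only a constant when link times are equal, and Theorem 2 covers all networks. Loizou and Richtárik [7] report experimental gains from mild over-relaxation. Momentum methods [8] and general protocols [9] keep additional state and fall outside our bounds. The delayed update in Theorem 4 is a one-way form of that in [10].

**Second-moment analysis.** Frasca and Hendrickx [11] bound the variance of the consensus value for convex updates, and part 2 of Proposition 1 follows their argument. Lemma 1 is a mean-square small-gain argument in the style of [12]. Agaskar et al. [13] use the lifted second-moment operator to optimize sampling in randomized Kaczmarz, which includes two-sided gossip. Constraint (4) is a lifted condition of that kind. For one-way pulls the operator is not self-adjoint and the average is not conserved. Lemmas 2 and 3 show that (4) nevertheless captures the noise gain up to a logarithm.

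## VII. Conclusion

For memoryless reversible pulls on static networks with bounded amplification, removing the probability floor gains a factor of up to $\Theta(\min\{M,\sqrt\kappa\})$ in mean-square rate. We have not optimized the constants, and we do not know whether the $O(\log^2M)$ ratio can be reduced. Non-reversible policies, higher moments and blocking transfers remain outside the analysis.

## Appendix

### A. Second Moments

Write $dx=-Lx\,d\tau+d\mathcal M$. The coordinates of the martingale $\mathcal M$ never jump together, and coordinate $i$ gains variance at rate

$$q_i(\tau)=\sum_m s_{im}\,\mathbb E(x_i(\tau)-x_m(\tau))^2 .$$

Let $\Sigma=\mathbb E[xx^T]$ and $Q=\sum_iq_i=\operatorname{tr}(S\Sigma)$. Variation of constants and the Itô isometry give

$$\Sigma(\tau)=H_\tau x(0)x(0)^TH_\tau^T+\sum_j\int_0^\tau q_j(v)\,H_{\tau-v}\mathbf e_j\mathbf e_j^TH_{\tau-v}^T\,dv.\tag{5}$$

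With $*$ denoting convolution, it follows that

$$Q=K_{x(0)}+\sum_jq_j*K_{\mathbf e_j},\qquad \mathbb E(\mathbf 1^Tx(\tau))^2=(\mathbf 1^Tx(0))^2+\int_0^\tau Q.\tag{6}$$

For a stable policy, $Q$ is integrable, so the martingale $\mathbf 1^Tx$ converges in mean square. This defines the $\pi_j$. Starting from $x(0)=\mathbf e_j$, it gives

$$M^2\,\mathbb E\pi_j^2=1+\int_0^\infty Q.\tag{7}$$

Minkowski's inequality also gives, for every vector $y$,

$$\int_0^\infty e^{\nu\tau}K_y(\tau)\,d\tau\le N_\nu\|y\|_1^2.\tag{8}$$

**Lemma 1.** *(a) A stable policy has $N_0\le A-1$. (b) A policy certified at rate $\nu$ has $A\le3/2$, and*

$$\int_0^\infty Q\le\frac M2\|\Pi x(0)\|^2,\qquad\mathbb E\|\Pi x(\tau)\|^2\le Me^{-\nu\tau}\|\Pi x(0)\|^2 .$$

*Proof.* Part (a) follows from (7) and $Q\ge K_{x(0)}$.

For (b), let $I_T=\int_0^Te^{\nu\tau}Q\,d\tau$, which is finite. By (6) and (8), $I_T\le(\|x(0)\|_1^2+I_T)/3$. Hence $I_\infty\le\|x(0)\|_1^2/2$. Replacing $x(0)$ by $\Pi x(0)$ does not change $Q$, so also $I_\infty\le M\|\Pi x(0)\|^2/2$.

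Since $\|\Pi H_\tau\|^2\le e^{-\nu\tau}$, equation (5) gives

$$\mathbb E\|\Pi x(\tau)\|^2\le e^{-\nu\tau}\big(\|\Pi x(0)\|^2+I_\infty\big)\le Me^{-\nu\tau}\|\Pi x(0)\|^2 .$$

The policy is therefore stable, and (7) gives $A\le3/2$. ∎

### B. Proof of Proposition 1

For a convex policy, $0\le c_{\{i,m\}}\le r_{im}$. So $c$ is feasible in the definition of $\Gamma_0$, which proves part 1.

For any policy, differentiating (5) gives

$$\frac d{d\tau}\mathbb E\|\Pi x\|^2=-\mathbb E\,x^T\big(2L-(1-1/M)S\big)x.\tag{9}$$

For part 2, take rates that attain $\Gamma_0$ and set all weights to $1/2$. Then $S=L$ and $\lambda(L)=\Gamma_0/2$. The right side of (9) is at most $-\mathbb E\,x^TLx=-Q$. Hence $\gamma\ge\Gamma_0/2$ and $\int Q\le\|\Pi x(0)\|^2$, so $A\le2$ by (7).

For part 3, put $a_e=\min\{r_{im},r_{mi}\}$. Since $c_e^2=r_{im}s_{im}=r_{mi}s_{mi}$,

$$c_e^2\le a_es_e,\qquad\lambda(L_a)\le\Gamma_0.\tag{10}$$

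Thus $2c_e\le2a_e+s_e/2$, and so $2L-(1-1/M)S\preceq2L_a$. Apply (9) at $\tau=0$. ∎

### C. Proof of Theorem 1

Stability implies $\lambda(L)>0$. Hence $L\succeq0$, even if some weights are negative.

**The $\sqrt\kappa$ bound.** Fix a worker $i$, and write $d_i=L_{ii}>0$ and $\bar s_i=\sum_ms_{im}$. We first show that $\bar s_i\le28d_i$. Start from $x(0)=\mathbf e_i$ and let

$$\psi(\tau)=\sum_ms_{im}\big(H_\tau(i,i)-H_\tau(m,i)\big)^2 .$$

Dropping the positive semidefinite terms with $j\ne i$ from (5) gives $q_i\ge\psi+q_i*\psi$. Hence $\int q_i\ge(1+\int q_i)\int\psi$. Since $\int q_i$ is finite, $\int\psi<1$.

Let $p=H_\tau(i,i)$. From $I-\tau L\preceq H_\tau\preceq I$ we get $p\in[0.9,1]$ for $\tau\le1/(10d_i)$. Since $H_\tau^2\preceq H_\tau$, for these $\tau$ and every $m\ne i$,

$$H_\tau(m,i)^2\le p-p^2\le0.09 .$$

So $\psi\ge0.36\,\bar s_i$ on this interval, and $\int\psi<1$ gives $\bar s_i\le28d_i$.

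By Cauchy–Schwarz and the time budget,

$$d_i=\sum_mr_{im}w_{im}\le\Big(\bar s_i\sum_mr_{im}\Big)^{1/2}\le(\bar s_i/t_{\min})^{1/2}.$$

Therefore $\bar s_i\le28^2/t_{\min}$. A second application gives

$$\sum_m|c_{\{i,m\}}|\,t_{im}\le\Big(\bar s_i\sum_mr_{im}t_{im}^2\Big)^{1/2}\le(\bar s_i\,t_{\max})^{1/2}\le28\sqrt\kappa .$$

Thus $|c|/(28\sqrt\kappa)$ is feasible for $\Gamma_0$, and $\lambda(L)\le\lambda(L_{|c|})\le28\sqrt\kappa\,\Gamma_0$.

**The $M$ bound.** With $a$ as in (10), choose a unit vector $y\perp\mathbf 1$ with $y^TL_ay\le\Gamma_0$. By (10) and Cauchy–Schwarz over the edges,

$$(y^TLH_\tau y)^2\le\Gamma_0K_y(\tau).$$

Let $\hat y_k$ be the coordinates of $y$ in an orthonormal eigenbasis of $L$ on $\mathbf 1^\perp$, with eigenvalues $\lambda_k$. Integrating over $\tau$ and using (8),

$$\frac{\lambda(L)}2\le\sum_{k,l}\hat y_k^2\hat y_l^2\frac{\lambda_k\lambda_l}{\lambda_k+\lambda_l}\le\Gamma_0N_0M.$$

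Lemma 1(a) completes the proof. ∎

### D. Proof of Theorem 2

For a policy with $\lambda(L)>0$, let $B$ be the least constant such that

$$\sum_es_e(b_e^TXb_e)^2\le B\operatorname{tr}(XLX)\quad\text{for all symmetric }X.\tag{11}$$

Two lemmas compare $B$ with the noise gain.

**Lemma 2.** $B\le8N_0$.

*Proof.* Replacing $X$ by $\Pi X\Pi$ preserves the left side of (11) and does not increase the right side. So we may assume $X\mathbf 1=0$.

On these matrices, $\langle X,Y\rangle=\operatorname{tr}(X(LY+YL))$ is an inner product, with $\langle X,X\rangle=2\operatorname{tr}(XLX)$. The matrix $Y_e=\int_0^\infty H_\tau b_eb_e^TH_\tau\,d\tau$ solves $LY_e+Y_eL=b_eb_e^T$. Hence $b_e^TXb_e=\langle X,Y_e\rangle$.

The maximum of $\sum_es_e\langle X,Y_e\rangle^2/\langle X,X\rangle$ is the spectral radius of the edge-indexed matrix with entries

$$s_{e'}\langle Y_e,Y_{e'}\rangle=s_{e'}\int_0^\infty(b_{e'}^TH_\tau b_e)^2\,d\tau\ge0 .$$

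Row $e$ of this matrix sums to $\int K_{b_e}$, which is at most $4N_0$ by (8). ∎

**Lemma 3.** *Suppose $c\ge0$. Let $u=H_\tau\mathbf e_j$ and $D(\tau)=\sum_iu_i\ln(Mu_i)$. Then $K_{\mathbf e_j}(\tau)\le-B\,D'(\tau)$ for $\tau>0$.*

*Proof.* The vector $u$ is the law of an irreducible random walk, so it is a positive probability vector. Apply (11) to

$$X_{ik}=\min\{u_i,u_k\}.$$

Consider an edge $e=\{i,m\}$, oriented so that $u_i\ge u_m$. Then $b_e^TXb_e=u_i-u_m$, so the left side of (11) equals $K_{\mathbf e_j}(\tau)$. Moreover,

$$(Xb_e)_k=\int_{u_m}^{u_i}\mathbb 1[u_k>z]\,dz .$$

At most $1/z$ coordinates of $u$ exceed $z$. By Cauchy–Schwarz,

$$\|Xb_e\|^2\le(u_i-u_m)\int_{u_m}^{u_i}\frac{dz}z=(u_i-u_m)(\ln u_i-\ln u_m).$$

Multiply by $c_e$ and sum over the edges. The left side becomes $\operatorname{tr}(XLX)$. Since $u'=-Lu$, the right side becomes $-D'(\tau)$. ∎

*Proof of Theorem 2.* Take a stable policy and put $\theta=1/B$. The triple $(r,\theta^2s,\theta|c|)$ satisfies (3). It satisfies (4) because $L\preceq L_{|c|}$. By Lemmas 1(a) and 2,

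$$\lambda(L)\le B\,\Gamma\le8(A-1)\Gamma .$$

In particular, $\Gamma>0$. The maximum defining $\Gamma$ is attained: taking $X=\mathbf e_i\mathbf e_i^T$ in (4) gives $\sum_{e\ni i}s_e\le\sum_{e\ni i}c_e$, which together with (3) bounds all variables.

Now consider the output of Algorithm 1, and put $\theta=1/(6\ell)$. Its coefficients $c_e$ are $\theta$ times those of the program, and its coefficients $s_e$ are at most $\theta^2$ times those of the program. Thus $B\le\theta$ and $\lambda:=\lambda(L)=\theta\Gamma$.

The function $D$ of Lemma 3 satisfies $D(0)=\ln M$ and

$$0\le D(\tau)\le\min\{\ln M,\ M\|\Pi u\|^2\}\le\min\{\ln M,\ Me^{-2\lambda\tau}\}.$$

Let $\nu=\lambda/\ell$. Integrate by parts and split the integral at $\tau=\ell/(2\lambda)$:

$$\int_0^\infty e^{\nu\tau}(-D')\,d\tau=\ln M+\nu\int_0^\infty e^{\nu\tau}D\,d\tau\le\sqrt e\,\Big(\ln M+\frac{\nu Me^{-\ell}}{2\lambda-\nu}\Big)\le2\ell .$$

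Lemma 3 gives $N_\nu\le2\theta\ell=1/3$. The policy is therefore certified at rate $\nu=\Gamma/(6\ell^2)$. ∎

### E. Proof of Theorem 3

**(a)** Normalize $x^*=0$ and $f_i(0)=0$. Let $\bar x$ be the average model, and define

$$V(x)=M\|\bar x\|^2+4\|\Pi x\|^2\ge\|x\|^2 .$$

By (6) and Lemma 1(b), a window started at $y$ increases $\mathbb E\,M\|\bar x\|^2$ by at most $\|\Pi y\|^2/2$. It ends with $\mathbb E\|\Pi x\|^2\le\|\Pi y\|^2/(8M)$. Using also $A\le3/2$,

$$\mathbb EV(\Phi_ky)\le\|y\|^2,\qquad\mathbb EV(\Phi_k\mathbf e_j)\le\frac3{2M}+\frac1{2M}=\frac2M.\tag{12}$$

Let $y_i=x_i-\alpha\nabla f_i(x_i)$. Convexity and smoothness give

$$\langle\nabla f_i(x_i),x_i\rangle\ge f_i(x_i)+\frac{\|\nabla f_i(x_i)\|^2}{2\beta},$$

so $\|y_i\|^2\le\|x_i\|^2-2\alpha f_i(x_i)$. Smoothness and $\|\nabla f_i\|^2\le2\beta f_i$ give

$$f_i(\bar x)\le2f_i(x_i)+\beta\|x_i-\bar x\|^2.$$

Sum over $i$ and use $\sum_if_i(\bar x)\ge M\mu\|\bar x\|^2/2$. Since $\alpha\mu\le\alpha\beta\le1$,

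$$\|y\|^2\le(1-\alpha\mu/2)M\|\bar x\|^2+2\|\Pi x\|^2\le(1-\alpha\mu/2)V(x).$$

The cross terms involving noise vanish in expectation. By (12),

$$\mathbb EV(x^{k+1})\le(1-\alpha\mu/2)\,\mathbb EV(x^k)+2\alpha^2\sigma^2 .$$

Iterating from $V(x^0)=M\|x_0\|^2$ proves (a).

**(b)** Let $v\perp\mathbf 1$ be an eigenvector for $\lambda(L)$. Choose its sign so that the nonempty set $U=\{i:v_i>0\}$ has at most $M/2$ elements. Since $c\ge0$, the positive part $\phi$ of $v$ satisfies $L\phi\le\lambda(L)\phi$ entrywise.

Take $f_i=0$ on $U$, $f_i(z)=z^2/2$ elsewhere, and $x_0=1$. The vector $\mathbb Ex$ stays nonnegative. Gradient steps do not change $\phi^T\mathbb Ex$, and between them

$$\frac d{d\tau}\phi^T\mathbb Ex\ge-\lambda(L)\,\phi^T\mathbb Ex .$$

Hence $\|\phi\|\,\|\mathbb Ex(\tau)\|\ge e^{-\lambda(L)\tau}\|\phi\|_1$. Since $\|\phi\|_1\ge\|\phi\|$, Jensen's inequality finishes the proof. ∎

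### F. Proof of Theorem 4

Let $\chi$ equal $1$ on one clique and $-1$ on the other. Put $J=\chi\chi^T/M$ and $R=\Pi-J$, so that $R$ subtracts the mean of each clique. Testing $L_a$ on $\chi$ gives $\Gamma_0\le2/\kappa$ for the fully connected network and $\Gamma_0\le4/(M\kappa)$ for the bridge network.

In both networks, give each internal pull rate $1/M$ and weight $\omega=1/12$. These pulls use less than half of each budget. They contribute $hR$ to $L$, where $h=\omega/2$, and $\omega^2R$ to $S$.

**Fully connected network.** Give each cross pull rate $1/(M\kappa)$ and weight $w=F/12$. Then

$$L=\Big(\frac\omega2+\frac w{2\kappa}\Big)R+\frac w\kappa J,\qquad S=\Big(\omega^2+\frac{w^2}\kappa\Big)R+\frac{2w^2}\kappa J .$$

For $\nu=w/\kappa$ we have $\nu\le2\lambda(L)$ and

$$N_\nu\le\omega+\frac{w^2}{\omega\kappa}+\frac{2w}M\le\frac1{12}+\frac1{12}+\frac16=\frac13 .$$

The policy is certified at rate $\nu=F/(12\kappa)\ge F\Gamma_0/24$.

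**Bridge network.** Give both bridge pulls rate $1/(2\kappa)$ and weight $w=\epsilon F$, where $\epsilon$ is a small absolute constant. Put $c=w/(2\kappa)$ and $\nu=4c/M$. Then

$$\nu=\frac{2\epsilon F}{M\kappa}\ge\frac{\epsilon F\Gamma_0}2,\qquad\nu\le c\le\frac\epsilon2,\qquad\nu\delta\le2\epsilon .$$

Let $b$ be the vector of the bridge edge, oriented so that $\chi^Tb=2$. Extend all trajectories by zero to negative times. The mean $u$ of the process solves

$$u'(\tau)=-hRu(\tau)-c\,b\,y(\tau-\delta),\qquad y=b^Tu.$$

Let $H_\tau$ now denote the fundamental solution of this equation. Variation of constants again gives (5)–(8), with the delayed bridge difference in $q_i$ and

$$K_{u(0)}(\tau)=\omega^2\|Ru(\tau)\|^2+2cw\,y(\tau-\delta)^2 .$$

By the proof of Lemma 1(b), it suffices to show that $N_\nu\le1/3$ and $\|\Pi H_\tau\|^2=O(e^{-\nu\tau})$. For $\delta=0$, these two facts also certify the policy.

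Fix $u(0)=\mathbf e_j$, and write $[\![f]\!]^2=\int_0^Te^{\nu\tau}\|f(\tau)\|^2d\tau$. Young's convolution inequality shows that

$$f'=-af+\varphi\ \text{ with } a\ge\nu\quad\Longrightarrow\quad[\![f]\!]\le\frac{\|f(0)\|}{\sqrt a}+\frac{2[\![\varphi]\!]}a.\tag{13}$$

For small $\epsilon$, we have $\nu\le h$, and a delay of at most $\delta$ at most doubles this norm. Hence

$$[\![Ru]\!]\le h^{-1/2}+6c\,[\![y]\!]/h.\tag{14}$$

Let $z=2\chi^Tu/M$. Then $y=z+b^TRu$ and $z'(\tau)=-\nu y(\tau-\delta)$. Following the standard reduction of [14], define

$$\zeta(\tau)=z(\tau)-\nu\int_{\tau-\delta}^\tau y .$$

We have $|\zeta(0)|=2/M$ and

$$\zeta'=-\nu\zeta-\nu(y-\zeta),\qquad[\![y-\zeta]\!]\le\sqrt2\,[\![Ru]\!]+4\epsilon[\![y]\!].$$

Applying (13) to $\zeta$ gives

$$[\![y]\!]\le[\![\zeta]\!]+[\![y-\zeta]\!]\le(Mc)^{-1/2}+3\sqrt2\,[\![Ru]\!]+12\epsilon[\![y]\!].$$

Substitute (14) and absorb the terms $O(\epsilon)[\![y]\!]$ into the left side. This yields $[\![y]\!]^2=O(1+1/(Mc))$, with an absolute constant and uniformly in $T$. In particular, $c[\![y]\!]=O(\sqrt\epsilon)$. Letting $T\to\infty$ and using (14) again,

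$$N_\nu\le\frac{\omega^2}h+O(\sqrt\epsilon)+O\Big(\frac{w^2}\kappa+\frac wM\Big)=\frac16+O(\sqrt\epsilon)\le\frac13$$

for a sufficiently small absolute $\epsilon$.

Finally, the bounds on $Ru$ and $y$ show that $\Pi u$ and $u'$ have finite weighted norms on $[0,\infty)$. So $e^{\nu\tau}\|\Pi u(\tau)\|^2$ has an integrable derivative and is bounded. This holds for every $j$, so $\|\Pi H_\tau\|^2=O(e^{-\nu\tau})$. ∎
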